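# Soft greedy merging: Closing the gap in Lipschitz retractions of finite subset spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X(n)$ be the space of nonempty subsets of a metric space $X$ with at most $n$ points, under the Hausdorff metric. Kovalev asked whether $X(n)$ admits a Lipschitz retraction onto $X(n-1)$ for every Banach space $X$, and whether $X(n)$ is an absolute Lipschitz retract whenever $X$ is. We answer both questions affirmatively, with constants of the optimal order $n$. Greedily merging the closest pair of points is discontinuous, because it argsorts the pairwise distances. Following the softsort approach to greedy sparse recovery, we write this step as a matrix and relax it to a row-stochastic matrix whose temperature equals the minimum gap of the input. The same relaxation gives a Kirszbraun theorem for Almgren's multiple-valued maps, with constants independent of both dimensions.

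## 1. Introduction

Replacing a finite set by a set with fewer points is the basic operation of clustering. Two natural requirements are that sets which are already small enough stay unchanged, and that the output moves at a bounded speed when the input moves. Together they ask for a *Lipschitz retraction* $X(n)\to X(n-1)$ between the finite subset spaces of Borsuk and Ulam [8].

Kovalev posed two questions about these spaces.

* **Question 1** [14]. If $X$ is a Banach space, is there a Lipschitz retraction $X(n)\to X(n-1)$ for every $n\ge2$?
* **Question 2** [13]. If $X$ is an absolute Lipschitz retract, is $X(n)$ one as well?

The obvious candidate for Question 1 merges the two closest points. It jumps whenever two pairs exchange ranks.

Mohammad-Taheri, Colbrook and Brugiapaglia [17] met the same obstacle when unrolling greedy sparse recovery algorithms. They express the greedy choice as a matrix and replace it by the row-stochastic *softsort* matrix of [18]. They then control the error by comparing the temperature with a *min-gap* of the data. We carry this scheme over to greedy merging, and we let the temperature vary with the gap.

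### 1.1. Main contributions

1. For every normed space and every Hadamard space $X$, we construct a $27n$-Lipschitz retraction $X(n)\to X(n-1)$ (Theorem 3.3). This answers Question 1 and matches the known lower bound $n-3$ up to a constant factor.
2. If $Y$ is an absolute Lipschitz retract with constant $\Lambda$, then $Y(k)$ is one with constant $800\Lambda k$ (Theorem 4.1). This answers Question 2, with the optimal order in $k$.
3. Lipschitz $k$-valued maps between Hilbert spaces extend with a loss that depends only on $k$ (Theorem 4.2). For the bottleneck metric the loss has the optimal order $k$.

### 1.2. A brief look at the literature

Kovalev [13] proved that $\mathbb R^d(n)$ is an absolute Lipschitz retract, with a constant depending on $d$ and $n$. For Hilbert spaces he used a gradient flow to obtain retractions with constant $O(n^{3/2})$ [14]. Bačák and Kovalev [5] obtained $O(n^2)$ in Hadamard spaces.

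In general normed spaces, Akofor [1] constructed Lipschitz retractions onto $X(1)$ and $X(2)$. His retractions $X(n)\to X(n-1)$ for $n\ge4$ are Hölder continuous on bounded sets. Akofor and Kovalev [2] showed that the constants must grow at least linearly, and [15] studies other classes of metric spaces. These are the latest results on Questions 1 and 2 known to us. Our linear bound improves on them even in Hilbert space.

Extension theorems for multiple-valued maps are due to Almgren [3], De Lellis and Spadaro [11], Goblet [12], and Bouafia, De Pauw and Goblet [9]. Their constants depend on the dimension of the domain or of the range.

Besides [17, 18], we borrow the following ideas.

* Single-linkage clusters of nearby sets interleave [10].
* Averaging over random partitions produces Lipschitz extensions [16].
* Multiple-valued maps split along well-separated clusters [3, 11].
* A retraction can be estimated separately for small and large gaps [14].
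* Kirszbraun extensions can be obtained by convex minimization [4, 19]. We use a variant and prove that it is local.

### 1.3. Notation

We write $[n]=\{1,\dots,n\}$, and $P(i,:)$ for the $i$th row of a matrix $P$. Vector spaces are real. The Hausdorff distance is $d_H$ and the 1-Wasserstein distance is $W_1$. A set is *$r$-connected* if any two of its points are joined by a finite chain in the set with steps of length at most $r$.

Almgren's space $\mathcal A_k(Y)$ consists of the multisets of exactly $k$ points of $Y$. It carries the metrics
$$d_\infty(A,B)=\min_\pi\max_i d(a_i,b_{\pi(i)}),\qquad d_2(A,B)=\min_\pi\Big(\sum_i d(a_i,b_{\pi(i)})^2\Big)^{1/2},$$
where $\pi$ ranges over permutations. We use the bottleneck metric $d_\infty$ unless stated otherwise. Cardinalities of multisets, and their intersections with sets, count multiplicity.

### 1.4. Outline of the paper

Section 2 describes the setting and the argsorting obstacle. Section 3 presents two soft algorithms and their guarantees. Section 4 derives the extension theorems, Section 5 treats sharpness, and Section 6 lists what remains open. The full proofs for Section 3 are in Appendices A–D.

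## 2. Preliminaries

### 2.1. Retractions, extensions and barycenters

A *retraction* onto a subset is a map into that subset which fixes it pointwise. A metric space $Y$ is a *$\Lambda$-absolute Lipschitz retract* if every $L$-Lipschitz map into $Y$, defined on a subset of any metric space $Z$, has a $\Lambda L$-Lipschitz extension to $Z$.

A *barycenter map* on $X$ assigns a point $b(\mu)\in X$ to each finitely supported probability measure $\mu$, so that
$$b(\delta_x)=x,\qquad d(b(\mu),b(\nu))\le W_1(\mu,\nu).$$
In a normed space, the mean is such a map. Hadamard spaces, that is, complete CAT(0) spaces, also have one [20].

### 2.2. The argsorting issue in greedy merging

For $A=\{x_1,\dots,x_n\}$ with $n$ distinct points, define the *min-gap*
$$g(A)=\min_{i\ne j}d(x_i,x_j).$$
Set $g(A)=0$ if $|A|<n$.

Single-linkage clustering sorts the pairwise distances and greedily joins pairs in that order. At level $t$, the cluster $C_t(i)\subseteq[n]$ is the component of $i$ in the graph whose edges are the pairs with $d(x_j,x_l)\le t$. In a normed space, collapsing each cluster to its mean amounts to applying the projection matrix
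$$P_t(i,j)=\frac{\mathbf 1\{j\in C_t(i)\}}{|C_t(i)|}.$$

The greedy retraction applies $P_{g(A)}$. On $\{-1,\varepsilon,1\}\subset\mathbb R$, its output tends to $\{-1,\frac12\}$ as $\varepsilon\downarrow0$ and to $\{-\frac12,1\}$ as $\varepsilon\uparrow0$. Ties are excluded by assumption in [17], but a retraction has to be Lipschitz across them.

## 3. Soft greedy algorithms

### 3.1. From softsort to soft clusters

Up to the order of its rows, the softsort matrix of $v\in\mathbb R^n$ has rows $\operatorname{softmax}\big((-|v_i-v_j|/\tau)_j\big)$, where $\tau>0$ is the temperature. Distinct entries give distinct rows, whereas we want two rows to coincide. We therefore make two changes.

First, we use the single-linkage distance $\ell_{ij}=\min\{t\ge0:j\in C_t(i)\}$. Since $e^{-\ell/\tau}=\tau^{-1}\int_\ell^\infty e^{-t/\tau}dt$, each soft row is then a mixture of hard rows:
$$\operatorname{softmax}\big((-\ell_{ij}/\tau)_j\big)=\int_0^\infty P_t(i,:)\,\omega_i(t)\,dt,\qquad \omega_i(t)\propto|C_t(i)|e^{-t/\tau}.$$

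Second, we replace $\omega_i$ by the uniform density on $[g,g+\tau]$ and choose $\tau=g=g(A)$. This gives
$$\tilde P=\int_1^2P_{sg}\,ds. \tag{3.1}$$
Like softsort, $\tilde P$ is nonnegative, row-stochastic and permutation equivariant. In addition, the two rows of any closest pair are equal.

**Example 3.1.** For $x=(0,2,5)^\top$ we have $g=2$ and
$$\tilde P=\frac1{12}\begin{bmatrix}5&5&2\\5&5&2\\2&2&8\end{bmatrix},\qquad \tilde Px=\Big(\frac53,\frac53,\frac{11}3\Big)^\top.$$

The next estimate plays the role that the Lipschitz bound for softsort plays in [17]. In our applications, $u(s)$ represents a cluster and $m(s)$ is its size. The proof is in Appendix A.

**Proposition 3.2 (Stability of soft averages).** Let $u,u'$ be step functions from $[1,2]$ to a seminormed space, and let $m,m':[1,2]\to[1,k]$ be step functions. Let $h\in[0,1]$ and $\alpha,\beta,D\ge0$. Assume that:

(a) $\|u(s)-u'(s')\|\le\alpha+D$ for all $s,s'\in[1,2]$;

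(b) for all $s\in[1,2-h]$,
$$\|u'(s+h)-u(s)\|\le\alpha+\beta\big(m'(s+h)-m(s)\big),$$
and the same holds with $(u,m)$ and $(u',m')$ exchanged.

Then
$$\Big\|\int_1^2u-\int_1^2u'\Big\|\le\alpha+h\big(D+\beta(k-1)\big).$$

### 3.2. Soft-Merge

> **Algorithm 1: Soft-Merge.**
>
> **Input:** $A\in X(n)$, where $X$ has a barycenter map $b$.
>
> 1. If $|A|<n$, return $R(A)=A$.
> 2. Otherwise write $A=\{x_1,\dots,x_n\}$ and form $\tilde P$ by (3.1).
> 3. Set $y_i=b\big(\sum_j\tilde P(i,j)\delta_{x_j}\big)$ for $i\in[n]$.
>
> **Output:** $R(A)=\{y_1,\dots,y_n\}$.

**Theorem 3.3 (Soft-Merge is a Lipschitz retraction).** Let $n\ge2$, and let $X$ be a metric space with a barycenter map, for instance a normed space or a Hadamard space. Then $R$ is a retraction $X(n)\to X(n-1)$, and for all $A,A'\in X(n)$:

(i) *Accuracy:* $d_H(R(A),A)\le\frac34(n-1)\,g(A)$.

(ii) *Stability:* $d_H(R(A),R(A'))\le(27n-26)\,d_H(A,A')$.

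*Proof (sketch).* Let $\eta=d_H(A,A')$. If the gaps are $O(\eta)$, then (ii) follows from (i). Otherwise the two sets can be matched point by point, and their clusters interleave with a shift $h=O(\eta/g)$. Adding $j$ points to a cluster moves its uniform measure by $O(jg)$. Proposition 3.2 then gives the bound $O(n\eta)$. The full proof is in Appendix B. ∎

**Remark 3.4.** The Lipschitz bound for softsort in [17] grows like $1/\tau$, and $\tilde P$ likewise varies rapidly when $g$ is small. However, $\tilde P$ only mixes points within distance $2ng$ of each other, so the two scales cancel. A fixed positive temperature would move the other points even as the closest pair collides, which would destroy continuity at $X(n-1)$.

### 3.3. Soft-Extend

Let $Z$ be a metric space, $Y$ a Banach space, and $\mathcal Y$ either $Y(k)$ or $\mathcal A_k(Y)$. We write $d$ for $d_H$ or $d_\infty$, respectively. We want to extend a map $f:S\to\mathcal Y$ from $S\subseteq Z$ to $Z$. The distance to $S$ now takes the place of the min-gap. We need two single-valued tools.

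A *local rule* for $(Z,Y)$ assigns to every nonempty $T\subseteq Z$ and every 1-Lipschitz $\varphi:T\to Y$ a 3-Lipschitz extension $E\varphi:Z\to Y$. It must satisfy
$$E\varphi(z)=E(\varphi|_{T_0})(z) \tag{3.2}$$
whenever $d(z,T)>0$ and $T_0\subseteq T$ contains all $p\in T$ with $d(z,p)\le7d(z,T)$.

For $\sigma\ge1$, a *$\sigma$-center* assigns a point $c(B)\in Y$ to each nonempty set (respectively, multiset) $B$ of at most $k$ points, so that:

* **(C1)** $c(\{a\})=a$.
* **(C2)** $\|c(B)-c(B')\|\le\sigma\,d(B,B')$. For multisets this is required when $|B|=|B'|$.
* **(C3)** $\|c(B)-c(B')\|\le\sigma r(|B'|-|B|)$ whenever $B\subseteq B'$ and $B'$ is $r$-connected.

**Proposition 3.5 (Local rules and centers).**

(a) A local rule exists if $Y=\ell^\infty(I)$ and $Z$ is arbitrary. One also exists if $Z$ and $Y$ are Hilbert spaces, and it commutes with the linear isometries of $Y$.

(b) For multisets, the mean is a 1-center. For sets, there is a 1-center in $\ell^\infty(I)$ and a $2\sqrt{\log(3k)}$-center in every Hilbert space.

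The proof is in Appendix C.

> **Algorithm 2: Soft-Extend.**
>
> **Input:** a nonempty closed $S\subseteq Z$, a 1-Lipschitz $f:S\to\mathcal Y$, a local rule $E$, a $\sigma$-center $c$, and $z\in Z$.
>
> 1. If $z\in S$, return $F(z)=f(z)$. Otherwise let $\rho=d(z,S)$.
> 2. For $s\in[1,2]$, put $t=7\rho s$ and
> $$T(s)=\{q\in S:d(z,q)\le t\},\qquad V(s)=\bigcup_{q\in T(s)}f(q)\subseteq Y.$$
> The *clusters* are the maximal $2t$-connected subsets of $V(s)$.
> 3. For each cluster $C$, define $f_C:T(s)\to Y$ by $f_C(q)=c(f(q)\cap C)$.
> 4. For $a\in V(1)$, let $u_a(s)=\sigma E(f_C/\sigma)(z)$, where $C$ is the cluster of $V(s)$ containing $a$. Set $y_a=\int_1^2u_a(s)\,ds$.
>
> **Output:** $F(z)=\{y_a:a\in f(p)\}$ for any $p\in T(1)$, with multiplicities if $\mathcal Y=\mathcal A_k(Y)$.

**Theorem 3.6 (Soft-Extend is a Lipschitz extension).** Algorithm 2 is well defined, its output does not depend on $p$, and $F:Z\to\mathcal Y$ is an $800\sigma k$-Lipschitz extension of $f$.

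*Proof (sketch).* The clusters at nearby points $z,z'$ interleave. If two nested clusters contain the same part of $f(p)$, then by (3.2) they yield values of one and the same Lipschitz map. Otherwise the jump is charged to the increase in cluster size. Proposition 3.2 adds up these contributions. The full proof is in Appendix D. ∎

## 4. Absolute retracts and multiple-valued extensions

The space $\mathcal Y$ is complete when $Y$ is a Banach space, so a Lipschitz map $S\to\mathcal Y$ extends to the closure of $S$ with the same constant. After rescaling, Theorem 3.6 therefore applies to any nonempty $S$ and any Lipschitz constant.

**Theorem 4.1 (Finite subset spaces of absolute Lipschitz retracts).** If $Y$ is a $\Lambda$-absolute Lipschitz retract, then $Y(k)$ and $\mathcal A_k(Y)$ are $800\Lambda k$-absolute Lipschitz retracts.

*Proof.* Embed $Y$ isometrically in some $\ell^\infty(I)$. The identity of $Y$ extends to a $\Lambda$-Lipschitz map $\pi:\ell^\infty(I)\to Y$. Given $f$, regard its values as sets or multisets in $\ell^\infty(I)$. Extend it by Theorem 3.6 and Proposition 3.5, with $\sigma=1$. Then apply $\pi$ to every point of every value. ∎

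In particular, the space of all nonempty closed bounded subsets of $Y$ admits an $800\Lambda k$-Lipschitz retraction $r$ onto $Y(k)$. By the triangle inequality,
$$d_H(r(A),A)\le(1+800\Lambda k)\inf_{B\in Y(k)}d_H(A,B).$$
Thus $r$ is a stable near-best $k$-point approximation, an analogue of hard thresholding for sets.

**Theorem 4.2 (A multiple-valued Kirszbraun theorem).** Let $Z$ and $Y$ be Hilbert spaces of any dimension. Every $L$-Lipschitz map from a subset of $Z$ into one of the following targets has a $KL$-Lipschitz extension to $Z$.

| | Target | $K$ |
|---|---|---|
| (i) | $(\mathcal A_k(Y),d_\infty)$ | $800k$ |
| (ii) | $(\mathcal A_k(Y),d_2)$ | $800k^{3/2}$ |
| (iii) | $(Y(k),d_H)$ | $1600k\sqrt{\log(3k)}$ |
| (iv) | $Y/G$, for a group $G$ of $k$ linear isometries | $800k$ |

In (iv), the distance between the orbits of $x$ and $y$ is $\min_{\gamma\in G}\|x-\gamma y\|$.

*Proof.* Parts (i) and (iii) follow from Theorem 3.6 and Proposition 3.5. Part (ii) follows from (i), since $d_\infty\le d_2\le\sqrt k\,d_\infty$.

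For (iv), sending the orbit of $a$ to the multiset $\{\gamma a\}_{\gamma\in G}$ embeds the complete space $Y/G$ isometrically in $\mathcal A_k(Y)$. Run Algorithm 2 with the mean as center. Every value of $f$ is $G$-invariant, so $G$ permutes the clusters and $f_{\gamma C}=\gamma f_C$. The local rule commutes with $\gamma$, so $y_{\gamma a}=\gamma y_a$. Hence $F(z)=\{\gamma y_a\}_{\gamma\in G}$ is again an orbit. ∎

**Remark 4.3 (Stable decoders).** Suppose that $\Phi$ maps one of these targets into a Hilbert space, with $\|\Phi(A)-\Phi(B)\|\ge\alpha\,d(A,B)$ for some $\alpha>0$. Extending $\Phi^{-1}$ gives an everywhere defined $K/\alpha$-Lipschitz left inverse. This applies to the bi-Lipschitz sorting-based encoders of [6]. For phase retrieval, dimension-free left inverses were obtained by Balan and Zou [7].

## 5. Sharpness

Akofor and Kovalev [2] proved the following. If $X$ is a nonzero normed space, or a Hadamard space with more than one point, then every Lipschitz retraction $X(n)\to X(n-1)$ has constant at least $n-3$. With Theorem 3.3, the best constant in each such space therefore lies in
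$$[\,n-3,\ 27n-26\,].$$
Applied to $\mathbb R(k)\subset\mathbb R(k+1)$, their bound also shows that the order $k$ in Theorem 4.1 is optimal for $Y(k)$.

For Theorem 4.2, the classical branched root gives lower bounds.

**Proposition 5.1 (Lower bounds for extension).** Let $Z=Y=\mathbb C$. Any valid constant satisfies $K\ge2k/\pi$ in (i), and also in (iv) for the group of $k$ rotations. In (ii), it satisfies $K\ge2\sqrt k/\pi$.

*Proof.* For $|w|=1$, let $f(w)$ be the multiset of $k$th roots of $w$. Rotating the roots shows that $f$ is $\pi/(2k)$-Lipschitz for $d_\infty$ and $\pi/(2\sqrt k)$-Lipschitz for $d_2$.

Let $F$ be a continuous extension. The product of the points of $F(w)$ is continuous in $w$ and equals $(-1)^{k-1}w$ on the unit circle. It therefore vanishes at some $z$ in the unit disc, so $0\in F(z)$. Choose $w$ on the circle with $|z-w|\le1$. Then $F(z)$ and $f(w)$ are at distance at least 1 in both metrics, so $F$ has Lipschitz constant at least 1. ∎

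## 6. Conclusions and future research

Relaxing greedy merging at a temperature set by the input answers Questions 1 and 2 and determines the growth of the constants. It also removes the dimension from the extension theorem for multiple-valued maps between Hilbert spaces.

Three quantitative problems remain open here. First, for Almgren's metric $d_2$ we only place the optimal constant between the orders $k^{1/2}$ and $k^{3/2}$. Second, we do not know the optimal order in Theorem 4.2(iii). Third, iterating Soft-Merge retracts $X(n)$ onto $X(k)$ in every normed space, but with a large constant when $k\ll n$. The optimal joint dependence on $n$ and $k$ is still to be found.

## Appendix A. Proof of Proposition 3.2

The hypotheses are symmetric, so we may assume $\int_1^2m'\le\int_1^2m$. Write
$$\int_1^2u'-\int_1^2u=\int_1^{2-h}\big(u'(s+h)-u(s)\big)\,ds+\int_0^h\big(u'(1+r)-u(2-h+r)\big)\,dr.$$
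By (a), the second term has seminorm at most $h(\alpha+D)$. By (b), the first has seminorm at most $(1-h)\alpha+\beta M$, where
$$M=\int_{1+h}^2m'-\int_1^{2-h}m\le\int_{2-h}^2m-\int_1^{1+h}m'\le h(k-1).$$
Adding the two bounds proves the claim. ∎

## Appendix B. Proof of Theorem 3.3

The set $R(A)$ does not depend on the labeling of $A$. If $|A|=n$ and $d(x_i,x_j)=g=g(A)$, then $C_{sg}(i)=C_{sg}(j)$ for all $s\ge1$, so $y_i=y_j$. Thus $R$ maps into $X(n-1)$, which it fixes by definition.

**(i)** Assume $|A|=n$ and fix $i$. Put $C(s)=C_{sg}(i)$ and $m(s)=|C(s)|$. Let $u(s)$ be the uniform probability measure on $\{x_j:j\in C(s)\}$, so that $y_i=b(\int_1^2u)$.

List the cluster in breadth-first order from $i$. Its $l$th point lies within $(l-1)sg$ of $x_i$. Averaging over $l$ gives
$$W_1(u(s),\delta_{x_i})\le\tfrac12(n-1)sg. \tag{B.1}$$
By convexity of $W_1$ and $\int_1^2s\,ds=\frac32$, we get $d(y_i,x_i)\le\frac34(n-1)g$. This proves (i).

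**(ii)** Let $\eta=d_H(A,A')>0$. Primes denote the objects built from $A'$.

If $g>2\eta$, the closed $\eta$-balls around the $x_j$ are disjoint, and each contains a point of $A'$. Hence $A'$ has exactly $n$ points, which can be labeled so that
$$d(x_j,x_j')\le\eta\qquad(j\in[n]). \tag{B.2}$$
In particular $g'\ge g-2\eta$, an inequality that is trivial when $g\le2\eta$. By symmetry, $|g-g'|\le2\eta$. Let $g_-=\min(g,g')$ and $g_+=\max(g,g')$.

*Case 1: $g_-\le16\eta$.* Then $g+g'\le34\eta$, and (i) gives
$$d_H(R(A),R(A'))\le\eta+\tfrac34(n-1)\cdot34\eta\le(27n-26)\eta.$$

*Case 2: $g_->16\eta$.* Use the labeling (B.2) and fix $i$. We have $g_+\le\frac98g_-$. Set $h=6\eta/g_-<1$.

If $s\le2$ and $d(x_j,x_l)\le sg$, then
$$d(x_j',x_l')\le sg+2\eta\le sg'+6\eta\le(s+h)g'.$$
So $C(s)\subseteq C'(s+h)$ for $s\in[1,2-h]$, and symmetrically $C'(s)\subseteq C(s+h)$.

Write $m=m(s)$ and $m'=m'(s+h)$. We transport $u(s)$ to $u'(s+h)$ in two steps. First move each $x_j$ to $x_j'$, at cost at most $\eta$. Then redistribute a mass $1-m/m'$ within the larger cluster, whose diameter is at most $2g_+(m'-1)$. This gives
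$$W_1\big(u(s),u'(s+h)\big)\le\eta+2g_+\big(m'(s+h)-m(s)\big),$$
and the symmetric inequality holds too. Moreover, (B.1) and (B.2) give
$$W_1(u(s),u'(s'))\le\eta+2(n-1)g_+\qquad(s,s'\in[1,2]).$$

By Kantorovich–Rubinstein duality, $W_1(\mu,\nu)$ is a seminorm of $\mu-\nu$. Apply Proposition 3.2 with $k=n$, $\alpha=\eta$, $\beta=2g_+$ and $D=2(n-1)g_+$. We obtain
$$d(y_i,y_i')\le\eta+4(n-1)hg_+\le\eta+27(n-1)\eta.$$
Since $i$ was arbitrary, (ii) follows. ∎

## Appendix C. Proof of Proposition 3.5

**Part I: a local rule for $\ell^\infty(I)$.** Use McShane's formula with slope 3:
$$(E\varphi(z))_i=\inf_{p\in T}\big(\varphi_i(p)+3d(z,p)\big).$$
For any $p\in T$, this value lies between $\varphi_i(p)-d(z,p)$ and $\varphi_i(p)+3d(z,p)$. So $E\varphi$ takes values in $\ell^\infty(I)$ and extends $\varphi$. It is 3-Lipschitz because each coordinate is an infimum of 3-Lipschitz functions.

Let $\rho=d(z,T)>0$ and let $T_0$ be as in (3.2). Choose $p\in T_0$ with $d(z,p)\le2\rho$. Each $q\in T\setminus T_0$ has $d(z,q)>7\rho$, so
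$$\varphi_i(q)+3d(z,q)\ge\varphi_i(p)-d(z,p)+2d(z,q)\ge\varphi_i(p)+3d(z,p).$$
Such points do not affect the infimum, which proves (3.2).

**Part II: a local rule for Hilbert spaces.** Put $w(p)=(3p,\varphi(p))\in Z\oplus Y$. For a finitely supported probability measure $\mu$ on $T$, let $\bar p_\mu$, $\bar\varphi_\mu$ and $\bar w_\mu$ be the means of $p$, $\varphi$ and $w$. Define
$$J_z(\mu)=9\,\mathbb E_\mu\|p-z\|^2+9\|\bar p_\mu-z\|^2-\mathbb E_\mu\|\varphi(p)-\bar\varphi_\mu\|^2.$$

A variance is half the mean squared distance between two independent samples. Hence the variance of $\varphi(p)$ is at most that of $p$, which is at most $\mathbb E_\mu\|p-z\|^2$. Thus $j(z):=\inf_\mu J_z(\mu)\ge0$. Expanding the squares gives
$$J_z(\mu)=\|\bar w_\mu\|^2+\mathbb E_\mu\big(9\|p\|^2-\|\varphi(p)\|^2\big)-36\langle\bar p_\mu,z\rangle+18\|z\|^2. \tag{C.1}$$

*Definition of the rule.* All terms of (C.1) except the first are affine in $\mu$. For $\theta\in(0,1)$ we therefore have
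$$j(z)\le J_z\big((1-\theta)\mu+\theta\nu\big)=(1-\theta)J_z(\mu)+\theta J_z(\nu)-\theta(1-\theta)\|\bar w_\mu-\bar w_\nu\|^2.$$
Taking $\theta=\frac12$ shows that $\bar w_\mu$ converges along every minimizing sequence, always to the same limit $w_z=(3v_z,y_z)$. Define $E\varphi(z)=y_z$.

In the last display, let $\mu$ run through a minimizing sequence, and then let $\theta\downarrow0$. This gives
$$J_z(\nu)\ge j(z)+\|\bar w_\nu-w_z\|^2\qquad\text{for all }\nu. \tag{C.2}$$

If $z\in T$, then $J_z(\delta_z)=0$, so $y_z=\varphi(z)$. Composing $\varphi$ with a linear isometry of $Y$ leaves $J_z$ unchanged, so $E$ commutes with such isometries.

*Lipschitz bound.* Apply (C.2) at $z$ along a minimizing sequence for $z'$, and at $z'$ along a minimizing sequence for $z$. Adding the two inequalities and using (C.1) gives
$$2\|w_z-w_{z'}\|^2\le36\langle v_z-v_{z'},z-z'\rangle\le18\|v_z-v_{z'}\|^2+18\|z-z'\|^2.$$
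The left side equals $18\|v_z-v_{z'}\|^2+2\|y_z-y_{z'}\|^2$. Hence $\|y_z-y_{z'}\|\le3\|z-z'\|$.

*Locality.* Let $\rho=d(z,T)>0$ and let $T_0$ be as in (3.2). Let $j_0\ge0$ and $w_0$ be the infimum and the limit associated with $\varphi|_{T_0}$ at $z$. We claim that
$$\big(j_0+\|w(q)-w_0\|^2\big)^{1/2}\le\sqrt{18}\,\|q-z\|=J_z(\delta_q)^{1/2}\qquad(q\in T). \tag{C.3}$$

For $q\in T_0$, this is (C.2) for $\varphi|_{T_0}$. Now let $q\in T\setminus T_0$ and $p\in T_0$. The map $w$ is $\sqrt{10}$-Lipschitz. By the triangle inequality and (C.3) for $p$, the left side of (C.3) is at most
$$\sqrt{18}\,\|p-z\|+\sqrt{10}\,\big(\|p-z\|+\|q-z\|\big).$$
Let $\|p-z\|\to\rho$ and use $\rho\le\|q-z\|/7$. The bound becomes at most $\frac17(\sqrt{18}+8\sqrt{10})\|q-z\|$. Since $8\sqrt{10}=\sqrt{640}\le\sqrt{648}=6\sqrt{18}$, the claim follows.

By (C.1), the function $\nu\mapsto J_z(\nu)-\|\bar w_\nu-w_0\|^2$ is affine. By (C.3), it is at least $j_0$ at every Dirac mass on $T$. So
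$$J_z(\nu)\ge j_0+\|\bar w_\nu-w_0\|^2$$
for all $\nu$ on $T$. Since also $j(z)\le j_0$, we conclude that $j(z)=j_0$ and $w_z=w_0$. This proves (3.2).

**Part III: centers.** The mean of a multiset satisfies (C1) and (C2) with $\sigma=1$. If $B\subseteq B'$, the two means differ by at most $(1-|B|/|B'|)\operatorname{diam}B'$. If $B'$ is $r$-connected, then $\operatorname{diam}B'\le r(|B'|-1)$, and (C3) follows.

For sets, (C2) implies (C3). Indeed, a shortest chain from a point of $B'$ to $B$ has at most $|B'|-|B|$ steps, so $d_H(B,B')\le r(|B'|-|B|)$. In $\ell^\infty(I)$, the coordinatewise maximum satisfies (C1) and (C2) with $\sigma=1$.

In a Hilbert space, take the classical Steiner point
$$c(B)=\mathbb E\big[\xi\,h_B(\xi)\big],\qquad h_B(\xi)=\max_{a\in B}\langle\xi,a\rangle.$$
Here $\xi$ is a standard Gaussian vector in a finite-dimensional subspace containing $B$. The choice of subspace is irrelevant, because the component of $\xi$ orthogonal to $B$ is centered and independent of $h_B(\xi)$. Property (C1) is immediate.

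Let $\eta=d_H(B,B')>0$, and use a subspace containing both sets. Then $|h_B(\xi)-h_{B'}(\xi)|\le\eta\max_l|N_l|$, for at most $2k$ centered Gaussian variables $N_l$ of variance at most 1. Since $\mathbb Ee^{N_l^2/4}\le\sqrt2$, Jensen's inequality gives
$$\mathbb E\max_lN_l^2\le4\log(2\sqrt2\,k)\le4\log(3k).$$
Pair $c(B)-c(B')$ with a unit vector and apply the Cauchy–Schwarz inequality. This yields (C2) with $\sigma=2\sqrt{\log(3k)}$. ∎

## Appendix D. Proof of Theorem 3.6

We first check that $f$ splits along clusters.

**Lemma D.1.** Let $z\notin S$ and $s\in[1,2]$. Let $C$ be a cluster of $V(s)$, and let $p,q\in T(s)$.

(a) Both $f(p)\cap C$ and $f(q)\cap C$ are nonempty, and their distance is at most $d(p,q)$. In the multiset case they have the same cardinality. In particular, $f_C$ is well defined and $\sigma$-Lipschitz.

(b) $f(p)\cap C$ is $6t$-connected.

*Proof.* We have $d(f(p),f(q))\le d(p,q)\le2t$. So each point of either value has a partner in the other within distance $d(p,q)$, and partners lie in the same cluster. For multisets, the partners can be chosen to form a bijection. Since $C$ meets some value of $f$ on $T(s)$, this proves (a).

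For (b), join two points of $f(p)\cap C$ by a chain in $C$ with steps at most $2t$. Replace each interior point by a partner in $f(p)$. The new steps are at most $6t$. ∎

Let $p\in T(1)$ and $a\in f(p)$, and let $C$ be the cluster of $V(s)$ containing $a$. The map $\sigma E(f_C/\sigma)$ is $3\sigma$-Lipschitz and extends $f_C$, so
$$\|u_a(s)-c(f(p)\cap C)\|\le3\sigma d(z,p). \tag{D.1}$$
Combine this with (C1), (C3), Lemma D.1(b) and $t\le14\rho$ to get
$$\|u_a(s)-a\|\le3\sigma d(z,p)+84\sigma\rho(k-1). \tag{D.2}$$
Put $m(s)=|f(p)\cap C|\in[1,k]$. Primes will denote the objects built at another point $z'$.

**Lemma D.2.** Let $z,z'\notin S$ and $\eta=d(z,z')$. Let $p\in T(1)\cap T'(1)$ and $a\in f(p)$. Suppose that $s,s'\in[1,2]$ and that $t'=7\rho's'$ satisfies $t'\ge t+\eta$. Then $m'(s')\ge m(s)$ and
$$\|u_a'(s')-u_a(s)\|\le3\sigma\eta+\sigma\big(3d(z,p)+3d(z',p)+6t'\big)\big(m'(s')-m(s)\big).$$

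*Proof.* We have $T(s)\subseteq T'(s')$, $V(s)\subseteq V'(s')$ and $t\le t'$. So each cluster of $V(s)$ lies in a cluster of $V'(s')$. In particular, the clusters containing $a$ satisfy $C\subseteq C'$, and $m(s)\le m'(s')$.

If $m(s)<m'(s')$, apply (D.1) at $z$ and at $z'$. Then apply (C3) to $f(p)\cap C\subseteq f(p)\cap C'$, with $r=6t'$. Since $m'(s')-m(s)\ge1$, the bound follows.

Now suppose $m(s)=m'(s')$. Any other cluster of $V(s)$ meeting $C'$ would lie in $C'$. By Lemma D.1(a), it would contribute a further point of $f(p)$, which is impossible. Hence $C'\cap V(s)=C$, and $f_C$ is the restriction of $f_{C'}$ to $T(s)$.

Moreover, $d(z,T'(s'))=\rho$, and $T(s)$ contains all points of $S$ within $7\rho$ of $z$. By (3.2), $u_a(s)=\sigma E(f_{C'}/\sigma)(z)$. The vector $u_a'(s')$ is the value of the same $3\sigma$-Lipschitz map at $z'$, which gives the bound. ∎

*Proof of Theorem 3.6.* Lemma D.2 with $z'=z$ shows that $m$ is nondecreasing and that $u_a$ is constant wherever $m$ is constant. So $u_a$ is a step function, and $y_a$ is defined.

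Clusters grow with $s$, so $y_a$ depends only on the cluster of $a$ in $V(1)$. By Lemma D.1(a), $F(z)$ is therefore independent of $p$.

Let $\eta=d(z,z')>0$, $\rho_-=\min(\rho,\rho')$ and $\rho_+=\max(\rho,\rho')$, where now $\rho$ or $\rho'$ may vanish. Note that $\rho_+\le\rho_-+\eta$.

*Case 1: $\rho_-<3\eta$.* Then $\rho+\rho'\le7\eta$. Choose $p,p'\in S$ with $d(z,p)\le2\rho$ and $d(z',p')\le2\rho'$, so that $d(p,p')\le15\eta$. By (D.2), we have $d(F(z),f(p))\le84\sigma k\rho$. This also holds when $z\in S$, and likewise at $z'$. Hence
$$d(F(z),F(z'))\le588\sigma k\eta+15\eta\le800\sigma k\eta.$$

*Case 2: $\rho_-\ge3\eta$.* Then $\rho_+\le\frac43\rho_-$. Choose $p\in S$ within $2\rho_-$ of whichever of $z,z'$ is closer to $S$. It lies within $3\rho_-$ of both, so it can be used to compute both $F(z)$ and $F(z')$.

Set $h=15\eta/(7\rho_-)<1$. For $s\in[1,2-h]$,
$$7\rho'(s+h)\ge7\rho s-14\eta+15\eta=7\rho s+\eta,$$
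and the same holds with $z$ and $z'$ exchanged.

Fix $a\in f(p)$. Lemma D.2 gives hypothesis (b) of Proposition 3.2, with $\alpha=3\sigma\eta$ and $\beta=102\sigma\rho_+$. Inequality (D.2) gives hypothesis (a), with $D=168\sigma k\rho_+$. Therefore
$$\|y_a-y_a'\|\le3\sigma\eta+270\sigma k\rho_+h\le3\sigma\eta+270\cdot\tfrac{20}7\,\sigma k\eta\le800\sigma k\eta.$$
Matching $y_a$ with $y_a'$ for every $a\in f(p)$ gives the same bound for $d(F(z),F(z'))$. ∎

## References

1. E. Akofor, *On Lipschitz retraction of finite subsets of normed spaces*, Israel J. Math. 234 (2019).
2. E. Akofor and L. V. Kovalev, *Growth rate of Lipschitz constants for retractions between finite subset spaces*, Studia Math. 260 (2021).
3. F. J. Almgren, Jr., *Almgren's Big Regularity Paper*, World Scientific, 2000.
4. D. Azagra, E. Le Gruyer and C. Mudarra, *Kirszbraun's theorem via an explicit formula*, Canad. Math. Bull. 64 (2021).
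5. M. Bačák and L. V. Kovalev, *Lipschitz retractions in Hadamard spaces via gradient flow semigroups*, Canad. Math. Bull. 59 (2016).
6. R. Balan, N. Haghani and M. Singh, *Permutation invariant representations with applications to graph deep learning*, arXiv:2203.07546.
7. R. Balan and D. Zou, *On Lipschitz analysis and Lipschitz synthesis for the phase retrieval problem*, Linear Algebra Appl. 496 (2016).
8. K. Borsuk and S. Ulam, *On symmetric products of topological spaces*, Bull. Amer. Math. Soc. 37 (1931).
9. P. Bouafia, T. De Pauw and J. Goblet, *Existence of p-harmonic multiple valued maps into a separable Hilbert space*, Ann. Inst. Fourier 65 (2015).
10. G. Carlsson and F. Mémoli, *Characterization, stability and convergence of hierarchical clustering methods*, J. Mach. Learn. Res. 11 (2010).
11. C. De Lellis and E. Spadaro, *Q-valued functions revisited*, Mem. Amer. Math. Soc. 211 (2011).
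12. J. Goblet, *Lipschitz extension of multiple Banach-valued functions in the sense of Almgren*, Houston J. Math. 35 (2009).
13. L. V. Kovalev, *Symmetric products of the line: embeddings and retractions*, Proc. Amer. Math. Soc. 143 (2015).
14. L. V. Kovalev, *Lipschitz retraction of finite subsets of Hilbert spaces*, Bull. Aust. Math. Soc. 93 (2016).
15. L. V. Kovalev, *Lipschitz clustering in metric spaces*, J. Geom. Anal. 32 (2022).
16. J. R. Lee and A. Naor, *Extending Lipschitz functions via random metric partitions*, Invent. Math. 160 (2005).
17. S. Mohammad-Taheri, M. J. Colbrook and S. Brugiapaglia, *Deep greedy unfolding: Sorting out argsorting in greedy sparse recovery algorithms*, arXiv:2505.15661.
18. S. Prillo and J. Eisenschlos, *SoftSort: A continuous relaxation for the argsort operator*, ICML, 2020.
19. S. Reich and S. Simons, *Fenchel duality, Fitzpatrick functions and the Kirszbraun–Valentine extension theorem*, Proc. Amer. Math. Soc. 133 (2005).
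20. K.-T. Sturm, *Probability measures on metric spaces of nonpositive curvature*, Contemp. Math. 338 (2003).
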